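# On the cost of stability in optimal control of the MEMS equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the design of an electrostatically actuated membrane on a bounded convex or $C^{1,1}$ domain, and ask how large a control must be to hold the membrane within distance $\varepsilon$ of the ground plate in a linearly stable equilibrium. For every dimension and every $L^p$ norm, we either show that this cost stays bounded as $\varepsilon\to0$ or determine it up to constant factors. For $L^2$ controls in the plane it is of order $\varepsilon^{-6-3\sqrt6}|\log\varepsilon|^{-3/2}$, and each of a fixed number of tolerated unstable modes divides it by $|\log\varepsilon|^{9+3\sqrt6}$. As consequences, we obtain the sharp relation between pull-in distance and pull-in voltage on smooth domains of dimension at most seven, and show that in dimension at most three, stability can replace both control and state constraints in the tracking problem.

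## 1 INTRODUCTION

When the state equation of a control problem can become singular, the admissible states have to be kept away from the singularity. Clason and Kaltenbacher [2] compared two ways of doing so for the equation

$$-\Delta y=-\frac{u}{(1+y)^2}\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega\tag{1.1}$$

(see [3] for a transient model). Here $y$ is the deflection of the membrane in a microelectromechanical system (MEMS), and the ground plate is at height $-1$. The control $u$ is the permittivity profile multiplied by the voltage parameter. They found that a norm bound on $u$ which ensures a control-to-state mapping permits only small deflections, whereas a pointwise bound on $y$ permits targets close to the plate. The second formulation, however, also admits unstable solutions of (1.1), in which a device will not remain. We ask how much of its advantage survives when stability is required.

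Let $\Omega\subset\mathbb R^n$ be a bounded domain that is convex or of class $C^{1,1}$. A *state* is a function $y\in H^1_0(\Omega)\cap C(\overline\Omega)$ with $\Delta y\in L^1(\Omega)$ whose *gap* $\min(1+y)$ is positive. Its *control* is $u=(1+y)^2\Delta y$. Its *index* is the supremum of the dimensions of subspaces of $C_c^\infty(\Omega)$ on which

$$Q(\phi):=\int_\Omega|\nabla\phi|^2-\frac{2u}{(1+y)^3}\,\phi^2\,dx$$

is negative definite. A state is *stable* if its index is zero, and *strictly stable* if $Q(\phi)\ge\mu\|\phi\|_{L^2}^2$ for some $\mu>0$. For $1\le p\le\infty$ and an integer $m\ge0$, we study the cost

$$\Pi_{p,m}(\varepsilon):=\inf\big\{\|u\|_{L^p(\Omega)}:\ y\text{ has gap at most }\varepsilon\text{ and index at most }m\big\}.$$

Without the condition on the index, the cost can stay bounded. On the unit ball, for example, the states given by $(1+y)^3=\varepsilon^3+(1-\varepsilon^3)|x|^2$ have uniformly bounded controls.

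To describe the answer, set

$$\kappa:=4+2\sqrt6,\qquad b:=2-\frac1p,\qquad \sigma:=\frac{2-n/p}{n-2}\quad(n\ge3),$$

and

$$\mathcal R(\varepsilon):=\begin{cases}
\varepsilon^{-\kappa b}& n=1,\ m=0,\\[2pt]
\big(\varepsilon^{-\kappa}|\log\varepsilon|^{-1-(\kappa+2)m}\big)^b& n=2,\ p>1,\ m\ge0,\\[2pt]
\varepsilon^{-b(\kappa\sigma-3)/(b+\sigma)}& n\ge3,\ \kappa\sigma>3,\ m=0,\\[2pt]
|\log\varepsilon|^{\,b/(p(b+\sigma))}& n\ge3,\ \kappa\sigma=3,\ m=0.
\end{cases}\tag{1.2}$$

Our main result (Theorems 3.1 and 3.3) is that in each of these cases,

$$c\,\mathcal R(\varepsilon)\le\Pi_{p,m}(\varepsilon)\le C\,\mathcal R(\varepsilon)\qquad\text{for all small }\varepsilon,$$

while $\Pi_{p,0}$ is bounded for all other pairs $(n,p)$. The lower bound allows controls of either sign, and the upper bound uses nonnegative ones. In the $L^2$ setting of [2], the cost of a stable gap $\varepsilon$ is thus of order

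- $\varepsilon^{-6-3\sqrt6}\approx\varepsilon^{-13.35}$ for $n=1$,
- $\varepsilon^{-6-3\sqrt6}|\log\varepsilon|^{-3/2}$ for $n=2$,
- $\varepsilon^{-\frac34(\sqrt6-1)}\approx\varepsilon^{-1.09}$ for $n=3$.

The problem of enlarging the stable deflection by tailoring the permittivity was studied in [16, 13]. For a fixed profile with values in $[0,1]$, Ghoussoub and Guo [9] proved that the stable branch keeps a positive gap if $n\le7$. Compactness results for unstable solutions of bounded index, again for fixed profiles, are given in [8, 7]. The closest quantitative work is that of Cowan and Ghoussoub [4]. They give explicit upper and lower bounds on the pull-in distance, and show that on the disk it is the same for all power-law profiles. The recent estimates of [1] concern general nonlinearities without a spatial coefficient. For beams, full stable travel is obtained in practice by applying the force near the supports [14], which relies on a bending stiffness that (1.1) does not have.

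Several of our tools are borrowed. Testing stability with powers of the solution goes back to [5], and is carried out in [9, 4] for exponents below $\kappa/2$. The level set argument is that of De Giorgi and Stampacchia [17]. Our construction rests on the Hardy inequality generated by the square root of a Green function, see [6]. It extends the radial singular solution with $(1+y)^{-\kappa}=|x|^{2-n}$, which occurs at the threshold power-law profile in [8]. To our knowledge, neither the rates (1.2) nor the fact that a tailored planar membrane can travel stably through almost the whole gap were known. The new steps are a decay estimate at the endpoint exponent $\kappa$, a sharp bound on the energy that a boundary layer can supply, and the exact count of what each unstable mode gains.

**Remark 1.1.** We do not identify the optimal constants $c$ and $C$, and we treat a positive index only in the physical dimension $n=2$.

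Section 2 contains the energy estimates. These lead to the lower bounds in Section 3.1, which are matched by a construction in Section 3.2 and applied to the pull-in distance in Section 3.3. Section 4 treats the control problem under a stability constraint, and Section 5 revisits the example of [2].

Throughout, $c$ and $C$ denote positive constants depending only on $\Omega$, $p$ and $m$. Integrals are over $\Omega$ unless indicated otherwise. We write $d(x):=\operatorname{dist}(x,\partial\Omega)$ and note that $|\{d<\delta\}|\le C\delta$ for all $\delta>0$. With $\kappa':=2\sqrt6-4$, we have

$$t^2=8(1+t)\quad\text{for }t\in\{\kappa,-\kappa'\},\qquad \kappa/\kappa'=\kappa+1.\tag{1.3}$$

## 2 ENERGY ESTIMATES

For a state $y$ we set

$$w:=-\log(1+y),\qquad W:=\max w,\qquad M:=\|u\|_{L^p(\Omega)},$$

so that the gap is $e^{-W}$. Every function in $H^1_0(\Omega)\cap L^\infty(\Omega)$ is the limit, in $H^1$ and almost everywhere, of a uniformly bounded sequence in $C_c^\infty(\Omega)$. Such functions may therefore be used both in the definition of the index and in the weak form of (1.1), which reads

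$$\int e^{-w}\nabla w\cdot\nabla\varphi=\int ue^{2w}\varphi.\tag{2.1}$$

### 2.1 LINEARIZED EQUATION

We begin by removing the control from $Q$.

**Lemma 2.1.** *For every state and every $\phi\in H^1_0(\Omega)\cap L^\infty(\Omega)$,*

$$Q(\phi)=\int|\nabla\phi|^2-4\phi\,\nabla w\cdot\nabla\phi-2\phi^2|\nabla w|^2.\tag{2.2}$$

*If the state is stable, then $\|\phi\nabla w\|_{L^2}\le\frac\kappa4\|\nabla\phi\|_{L^2}$.*

*Proof.* Taking $\varphi=e^w\phi^2$ in (2.1) gives $\int ue^{3w}\phi^2=\int\phi^2|\nabla w|^2+2\phi\nabla w\cdot\nabla\phi$, and hence (2.2). In the stable case, $A=\|\phi\nabla w\|_{L^2}$ and $B=\|\nabla\phi\|_{L^2}$ satisfy $2A^2\le B^2+4AB$, so that $A\le\frac\kappa4B$. □

The right-hand side of (2.2) is concave in $w$, so the stable states form a convex set in this variable. Moreover, if $\Phi$ is Lipschitz and piecewise $C^1$ with $\Phi(0)=0$, then

$$Q(\Phi(w))=\int\big(\Phi'^2-4\Phi\Phi'-2\Phi^2\big)(w)\,|\nabla w|^2.\tag{2.3}$$

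By (1.3), the bracket vanishes wherever $\Phi(t)$ is a multiple of $e^{\kappa t/2}$ or of $e^{-\kappa't/2}$.

To treat stable and unstable states together, we use the following assumption.

> **(A)** The state has index at most $m$, and $u\in L^p(\Omega)$. If $m\ge1$, then $n=2$ and $p>1$.

We also need a theorem of Grigor'yan, Nadirashvili and Sire [11, Theorem 1.1]. On a compact surface without boundary, if $V\in L^\infty$ (of either sign) and $-\Delta-V$ has at most $m$ negative eigenvalues, then $\int V\le Cm$, where $C$ depends only on the genus.

This extends to $V\in L^q$ with $q>1$. Given $\delta>0$, the Sobolev inequality provides a bounded $\tilde V$ with $\|V-\tilde V\|_{L^1}\le\delta$ and $\int|V-\tilde V|\chi^2\le\delta\|\chi\|_{H^1}^2$ for all $\chi$. The theorem then applies to $(\tilde V-\delta)/(1+\delta)$, and we let $\delta\to0$.

**Lemma 2.2.** *Assume (A). Let $\phi\in H^1_0(\Omega)$ satisfy $0\le\phi\le1$ and be either Lipschitz or a Lipschitz function of $w$. Then $X:=\phi\nabla\phi-2\phi^2\nabla w$ satisfies*

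$$-Q(\phi)\le\tau\|X\|_{L^2}^2+\frac{Cm}{\tau}\qquad\text{for all }\tau\in(0,1].\tag{2.4}$$

*Proof.* For $m=0$ the left-hand side is nonpositive, so let $m\ge1$. Since $n=2$ and $\Delta y\in L^p$ with $p>1$, we have $\nabla w\in L^{2q}(\Omega)$ for some $q>1$, see [12].

Place $\Omega$ in a flat torus $\mathbb T$, and let $e_\phi$ be the integrand in (2.2). Extend $\phi$, $e_\phi$ and $X$ by zero. For $\chi\in C^\infty(\mathbb T)$,

$$Q(\phi\chi)=\int e_\phi\chi^2+2\chi X\cdot\nabla\chi+\phi^2|\nabla\chi|^2\le\int_{\mathbb T}\big(1+\tfrac1\tau\big)|\nabla\chi|^2+\big(e_\phi+\tau|X|^2\big)\chi^2.$$

If the form on the right is negative definite on a subspace, then $\chi\mapsto\phi\chi$ is injective on that subspace and $Q$ is negative definite on its image. Hence $-\Delta-V$ has at most $m$ negative eigenvalues, where $V=-(e_\phi+\tau|X|^2)/(1+1/\tau)\in L^q(\mathbb T)$. The bound $\int_{\mathbb T}V\le Cm$ gives (2.4). □

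### 2.2 STATE EQUATION

For $k\ge0$ we introduce

$$E(k):=\int_{\{w>k\}}|\nabla w|^2,\qquad g_k:=\min\{(w-k)_+,1\},\qquad D(k):=\|\nabla g_k\|_{L^2}^2=E(k)-E(k+1).$$

Let $\gamma(t):=\max\{0,\min\{t,1,3-t\}\}$. This function vanishes outside $(0,3)$ and satisfies $\gamma(t)\le t_+$.

**Lemma 2.3.** *Assume (A). Then for all $k\ge0$,*

$$E(k)\le Ce^{3k}\int|u|\,\gamma(w-k)+Cm,\tag{2.5}$$

$$E(k)\le C\big(e^{-\kappa k}M^{1/b}+m\big).\tag{2.6}$$

*Proof.* *Step 1: proof of (2.5).* For $\phi=g_k$, we have $-Q(\phi)\ge2E(k+1)-D(k)$ by (2.3), and $\|X\|_{L^2}^2\le D(k)+4E(k+1)$. Thus (2.4) with $\tau=\frac15$ gives

$$E(k+1)\le D(k)+Cm,\qquad E(k)\le2D(k)+Cm.$$

Since $E(k+2)\le E(k+1)$, it follows that

$$I(k):=\int e^{k-w}\gamma'(w-k)|\nabla w|^2\ge e^{-1}D(k)-e^{-2}E(k+2)\ge cE(k)-Cm.\tag{2.7}$$

Taking $\varphi=e^k\gamma(w-k)$ in (2.1) yields $I(k)\le e^{3k+6}\int|u|\gamma(w-k)$, and (2.5) follows.

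*Step 2: proof of (2.6) for $k=0$.* Let $\delta>0$ and $\phi=\min\{1,d/\delta\}$. Put $A=\|\phi\nabla w\|_{L^2}$ and $B=\|\nabla\phi\|_{L^2}$, so that $B^2\le C/\delta$. We have $-Q(\phi)\ge2A^2-4AB-B^2$ and $\|X\|_{L^2}^2\le2B^2+8A^2$. Hence (2.4) with $\tau=\frac18$ gives $A^2\le C(B^2+m)$, and so

$$\int_{\{d>\delta\}}|\nabla w|^2\le C(\delta^{-1}+m).\tag{2.8}$$

Now let $\eta=\min\{1,(d/\delta-1)_+\}$ and take $\varphi=(1-\eta)\gamma(w)$ in (2.1). This gives

$$I(0)=\int\eta\, e^{-w}\gamma'(w)|\nabla w|^2+\int e^{-w}\gamma(w)\nabla w\cdot\nabla\eta+\int(1-\eta)\,ue^{2w}\gamma(w).$$

The first two integrands vanish outside $\{d>\delta\}$, and $\|\nabla\eta\|_{L^2}^2\le C/\delta$. The third vanishes outside $\{d<2\delta\}$. From (2.7), (2.8) and Hölder's inequality we obtain

$$E(0)\le C\big(\delta^{-1}+M\delta^{1-1/p}+m\big).$$

The choice $\delta=M^{-1/b}$ yields $E(0)\le C(M^{1/b}+m)$. (If $M=0$, then $w=0$.)

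*Step 3: decay.* We may assume $E(0)>0$. For an integer $k\ge1$, let $\Phi$ be the continuous function that vanishes on $(-\infty,0]$, is linear on $[0,1]$, equals $e^{\kappa(t-k)/2}$ on $[1,k]$, and equals $1$ on $[k,\infty)$. The set $\{1<w<k\}$ does not contribute to (2.3). For $\phi=\Phi(w)$ we therefore have

$$-Q(\phi)\ge2E(k)-e^{\kappa(1-k)}E(0),\qquad\|X\|_{L^2}^2\le C\sum_{i=0}^ke^{-2\kappa(k-i)}E(i).$$

Set $a_i:=e^{-\kappa i}E(0)+m$. Fix an integer $N$, and let $S$ be the maximum of $E(i)/a_i$ over $i=0,\dots,N$. Since $a_i\le e^{\kappa(k-i)}a_k$ for $i\le k$, we have $\|X\|_{L^2}^2\le C_0Sa_k$ for $1\le k\le N$, where $C_0\geq1$ is independent of $k$ and $N$. Taking $\tau=1/C_0$ in (2.4) gives $E(k)/a_k\le S/2+C$. As $E(0)\le a_0$, we conclude that $S\le C$.

Together with Step 2, this proves (2.6) for integers $k$. The general case follows because $E$ is nonincreasing. □

We next show that a membrane can only reach a given depth if the level sets above that depth are not too small.

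**Lemma 2.4.** *Let $n\ge2$ and $p>n/2$, and put $\theta:=2/n-1/p$. Let $y$ be a state with $u\in L^p(\Omega)$, and let $0\le k\le W-1$. If $y$ is stable or $k=W-1$, then*

$$e^{3k}\,\|u\|_{L^p(\{k<w<k+4\})}\,|\{w>k\}|^\theta\ge c.$$

*Proof.* Put $N:=e^{3k}\|u\|_{L^p(\{k<w<k+4\})}$, and let $p'$ be the conjugate exponent of $p$. For $l\in[k,k+1]$,

$$E(l)\le CN\,\|(w-l)_+\|_{L^{p'}}.$$

For stable states this follows from (2.5). For $k=W-1$ it follows from (2.1) with $\varphi=(w-l)_+$.

Let $A(l):=|\{w>l\}|$. The inequalities of Sobolev and Hölder give

$$\|(w-l)_+\|_{L^q}\le CA(l)^{1/q-1/2+1/n}E(l)^{1/2}\qquad\text{for }q\in\{1,p'\}.$$

Combining these estimates, we find that $J(l):=\int(w-l)_+$ satisfies

$$J(l)\le CNA(l)^{1+\theta}.\tag{2.9}$$

Since $J'=-A$ almost everywhere and $J>0$ on $[k,k+1)$, we have $-(J^{\theta/(1+\theta)})'\ge cN^{-1/(1+\theta)}$ on this interval. Integration gives $NJ(k)^\theta\ge c$. Inserting (2.9) at $l=k$ yields $NA(k)^\theta\ge c$. □

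## 3 COST OF A SMALL GAP

### 3.1 LOWER BOUNDS

The decay estimate (2.6) limits the size of the level sets from above, and Lemma 2.4 limits it from below. Comparing the two gives the first half of the main result.

**Theorem 3.1.** *In each case of (1.2) there are $c,\varepsilon_0>0$, depending only on $\Omega$, $p$ and $m$, with the following property. If $0<\varepsilon\le\varepsilon_0$, then every state with gap at most $\varepsilon$ and index at most $m$ satisfies $\|u\|_{L^p(\Omega)}\ge c\,\mathcal R(\varepsilon)$.*

*Proof.* We may assume that $M<\infty$. Since $\mathcal R$ is decreasing near zero, we may also assume that $\varepsilon=e^{-W}$ with $W$ large.

*Case $n=1$.* The function $g_{W-1}\in H^1_0(\Omega)$ attains the value $1$, so $D(W-1)\ge c$. By (2.6), $M^{1/b}\ge ce^{\kappa W}$.

*Case $n\ge3$.* Here $\sigma>0$, so $p>n/2$. For $1\le k\le W-1$, the Sobolev inequality for $g_{k-1}$ and (2.6) give

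$$|\{w>k\}|\le C\big(e^{-\kappa k}M^{1/b}\big)^{n/(n-2)}.$$

Since $\theta n/(n-2)=\sigma$, Lemma 2.4 implies

$$\|u\|_{L^p(\{k<w<k+4\})}\ge c\,e^{(\kappa\sigma-3)k}M^{-\sigma/b}.\tag{3.1}$$

If $\kappa\sigma>3$, we take $k=W-1$ and obtain $M^{1+\sigma/b}\ge ce^{(\kappa\sigma-3)W}$.

If $\kappa\sigma=3$, then $p<\infty$ because $\kappa$ is irrational. We sum the $p$-th powers of (3.1) over $k=1,5,9,\dots$ up to $W-1$ and obtain $M^{p(1+\sigma/b)}\ge cW$. In both cases this is the claim.

*Case $n=2$.* We may assume that $M\le e^{\kappa bW}$, since otherwise there is nothing to prove. Lemma 2.4 with $k=W-1$ then gives $|\{w>W-1\}|\ge e^{-CW}$. For $0\le k\le W-2$ we have $g_k=1$ on this set. Trudinger's inequality $\int\exp(cg_k^2/D(k))\le C$, see [10, Theorem 7.15], therefore yields

$$D(k)\ge c/W\qquad\text{for }0\le k\le W-2.\tag{3.2}$$

On the other hand, (2.6) shows that $E(k_0)\le C$ for $k_0:=\max\{0,(\kappa b)^{-1}\log M\}$.

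We now construct negative directions of $Q$ from the levels above $k_0$. For a constant $K\ge1$ to be fixed, let

$$h:=\frac{\log W}{\kappa}+K,\qquad h':=\frac{\log W}{\kappa'}+K.$$

Let $\Psi$ be the continuous function that vanishes outside $(0,h+h'+1)$, is linear on the first and the last unit interval of this range, and otherwise satisfies

$$\Psi(t)=\begin{cases}e^{\kappa(t-h)/2}&1\le t\le h,\\ 1&h\le t\le h+1,\\ e^{-\kappa'(t-h-1)/2}&h+1\le t\le h+h'.\end{cases}$$

Suppose that $k\ge k_0$ and $k+h\le W-2$, and apply (2.3) to $\Psi(w-k)$. The exponential pieces contribute nothing. On the linear pieces, $\Psi^2+\Psi'^2\le Ce^{-\kappa'K}/W$. Using (3.2) on the plateau, we obtain

$$Q(\Psi(w-k))\le\frac{Ce^{-\kappa'K}}{W}E(k_0)-2D(k+h)\le\frac{Ce^{-\kappa'K}-c}{W}.$$

We fix $K$, depending only on $\Omega$, $p$ and $m$, so that the right-hand side is negative.

Now put $k_i:=k_0+i(h+h'+1)$ for $i=0,\dots,m$. The functions $\Psi(w-k_i)$ are nonzero on disjoint sets and are thus orthogonal with respect to $Q$. If $k_m+h\le W-2$, they would span a negative subspace of dimension $m+1$. Hence $W<k_m+h+2$. Since $1+\kappa/\kappa'=\kappa+2$, this means

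$$e^{\kappa W}\le C\max\{1,M^{1/b}\}\,W^{1+(\kappa+2)m}.$$

For large $W$ the maximum must equal $M^{1/b}$, and the claim follows. □

### 3.2 UPPER BOUNDS

The competitors are functions of a regularized Green function. Assume without loss of generality that $\overline B_{2r_0}\subset\Omega$, where balls are centered at the origin. Fix a radial function $0\le\rho_1\in C_c^\infty(B_1)$ with integral one. For $0<r\le r_0$, let $\rho:=r^{-n}\rho_1(\cdot/r)$ and let $s\in H^1_0(\Omega)$ solve $-\Delta s=\rho$.

By the mean value property, $s$ coincides outside $B_r$ with the Green function $G$ of $\Omega$ with pole at the origin, and $s\le G$ everywhere. Since $\Omega$ satisfies a uniform exterior ball condition, $\nabla G$ is bounded outside $B_{r_0}$. Writing $|x|_r:=\max\{|x|,r\}$, we thus have

$$|\nabla s|\le C|x|_r^{1-n}\ \text{ in }\Omega,\qquad s\ge c\,\Gamma(|x|_r)\ \text{ in }\overline B_{r_0}.\tag{3.3}$$

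Here $\Gamma(t)$ equals $1$ for $n=1$, $\log(2r_0/t)$ for $n=2$, and $t^{2-n}$ for $n\ge3$. The second bound follows by comparison with the Green function of $B_{2r_0}$ and the minimum principle in $B_r$.

**Lemma 3.2.** *Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and piecewise linear with slopes in $\{\kappa,-\kappa'\}$. Assume that it has finitely many corners, all of which are regular values of $s$ smaller than $\min_{\overline B_r}s$. Then*

$$w(x):=\int_0^{s(x)}\frac{dt}{\ell(t)}$$

*defines a state $y=e^{-w}-1$ with the bounded nonnegative control*

$$u=e^{-3w}\Big(\frac{\rho}{\ell(s)}+\frac{\ell'(s)^2|\nabla s|^2}{8\,\ell(s)^2}\Big).\tag{3.4}$$

*For Lipschitz functions $\chi$ with compact support in $\Omega$,*

$$Q\big(\sqrt{\ell(s)}\,\chi\big)=\int\ell(s)|\nabla\chi|^2+\sqrt6\int\rho\chi^2-\frac12\sum_t[\ell'](t)\int_{\{s=t\}}\chi^2|\nabla s|,\tag{3.5}$$

*where $t$ runs over the corners and $[\ell']$ denotes the jump of the slope.*

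*Proof.* We have

$$ue^{3w}=-\Delta w+|\nabla w|^2=\frac\rho\ell+\frac{(1+\ell')|\nabla s|^2}{\ell^2},$$

and $1+\ell'=\ell'^2/8$ by (1.3). This proves (3.4). When we expand $Q(\sqrt\ell\,\chi)$, the terms containing $|\nabla s|^2$ cancel, which leaves

$$\int\ell|\nabla\chi|^2+\tfrac12\ell'\,\nabla s\cdot\nabla(\chi^2)-2\rho\chi^2.$$

We integrate the middle term by parts. The last slope of $\ell$ must be positive, so $\ell'(s)=\kappa$ on the support of $\rho$. Since $\kappa/2-2=\sqrt6$, we obtain (3.5). □

Only the local minima of $\ell$ enter (3.5) with a negative sign. We will spend one unstable mode on each of them.

**Theorem 3.3.** *In each case of (1.2) and for all sufficiently small $\varepsilon$, there is a state with gap at most $\varepsilon$ and index at most $m$ whose control is bounded and nonnegative and satisfies $\|u\|_{L^p(\Omega)}\le C\,\mathcal R(\varepsilon)$. For $m=0$, the state is strictly stable.*

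*If $n=2$ and $p=1$, or if $n\ge3$ and $\kappa\sigma<3$, the same holds with $m=0$ and $\mathcal R$ replaced by $1$.*

*Proof.* *Step 1: no corners.* For $F\ge1$, take $\ell(t)=\kappa(t+1/F)$ and put $z:=1+Fs$. Then

$$1+y=z^{-1/\kappa},\qquad u=z^{-3/\kappa}\Big(\frac{F\rho}{\kappa z}+\frac{|\nabla z|^2}{8z^2}\Big).\tag{3.6}$$

By (3.5) and the Poincaré inequality, this state is strictly stable. By (3.3), its gap is at most $(cF\Gamma(r))^{-1/\kappa}$.

Testing $-\Delta z=F\rho$ with $1-1/z$ gives $\int|\nabla z|^2/z^2\le F$, and hence $\|u\|_{L^1}\le F$. Outside $B_{r_0}$ we have $u\le CF^2$. Interpolating between these two bounds, and using (3.3) inside the ball, we obtain

$$\|u\|_{L^p(\Omega\setminus B_{r_0})}\le CF^b,\qquad u\le C\big(F\,\Gamma(|x|_r)\big)^{-3/\kappa}|x|_r^{-2}\ \text{ in }B_{r_0}.\tag{3.7}$$

In what follows, $K$ denotes a sufficiently large constant.

For $n=1$, take $r=r_0$ and $F=K\varepsilon^{-\kappa}$. For $n=2$ and $p=1$, take $F=1$ and $r$ sufficiently small. The claim follows in both cases.

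For $n\ge3$, take $F=\mathcal R(\varepsilon)^{1/b}$, or $F=1$ if $\kappa\sigma<3$. Define $r$ by $r^{2-n}=K\varepsilon^{-\kappa}/F$. Then $r\to0$ as $\varepsilon\to0$, and the gap is at most $\varepsilon$. Since

$$\frac{3(n-2)}\kappa-2+\frac np=(n-2)\Big(\frac3\kappa-\sigma\Big),$$

the pointwise bound in (3.7) gives

$$\|u\|_{L^p(B_{r_0})}\le\begin{cases}CF^{-\sigma}\varepsilon^{3-\kappa\sigma}&\kappa\sigma>3,\\ CF^{-\sigma}|\log\varepsilon|^{1/p}&\kappa\sigma=3,\\ C&\kappa\sigma<3.\end{cases}$$

By the choice of $F$, each of these equals $CF^b$, as required.

*Step 2: $n=2$ and $p>1$.* Take $r=\varepsilon$, $F=K\mathcal R(\varepsilon)^{1/b}$ and $H=c_0|\log\varepsilon|$. The constant $c_0>0$ and an absolute constant $H_0>0$ are fixed below, before $K$.

Let $\ell$ start at $\ell(0)=\kappa/F$ and rise to $H$. Let it then fall to $H_0$ and rise back to $H$, a total of $m$ times. The last rise reaches $H$ at some $T\le2(m+1)H$ and continues indefinitely. By (3.3), we can fix $c_0$ so that $s>T$ on $\overline B_r$ for all small $\varepsilon$.

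Near the origin, $G=-\frac1{2\pi}\log|\zeta|$ for a conformal coordinate $\zeta$. The corners of $\ell$ tend to infinity as $\varepsilon\to0$. For small $\varepsilon$, the corresponding level sets of $s$ are therefore circles in the coordinate $\zeta$, contained in $B_{r_0}\setminus\overline B_r$. Thus Lemma 3.2 applies.

To bound the gap, we compute

$$\kappa W\ge\kappa\int_0^T\frac{dt}{\ell(t)}=\log\frac{HF}{\kappa}+m(\kappa+2)\log\frac H{H_0}.$$

For $K$ large, the right-hand side is at least $\kappa|\log\varepsilon|$, so the gap is at most $\varepsilon$.

To bound the control, note that $u$ agrees with (3.6) outside $B_{r_0}$, so the first estimate in (3.7) holds. In $B_{r_0}$ we have $\ell(s)\ge c$. Hence (3.4) and (3.3) give $u\le C\varepsilon^{-2}\le CF^b$ there, because $\kappa b>2$. Altogether, $\|u\|_{L^p(\Omega)}\le C\mathcal R(\varepsilon)$.

It remains to bound the index. For $m=0$ we are in the situation of Step 1. Otherwise, let $t_1,\dots,t_m$ be the corners at which $\ell=H_0$. There $[\ell']=\kappa+\kappa'=4\sqrt6$, and the jump is negative at all other corners. For small $\varepsilon$, the sets $\mathcal A_i:=\{t_i<s<t_i+1\}$ are disjoint. In the coordinate $\zeta$ they are round annuli of a fixed modulus, and $|\nabla s|$ times arc length on $\{s=t_i\}$ is the normalized angular measure.

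The Dirichlet integral is conformally invariant. The trace and Poincaré inequalities on a fixed annulus therefore give an absolute constant $C_1$ such that

$$\int_{\{s=t_i\}}\chi^2|\nabla s|\le C_1\int_{\mathcal A_i}|\nabla\chi|^2\qquad\text{whenever}\quad\int_{\{s=t_i\}}\chi|\nabla s|=0.$$

We take $H_0:=2\sqrt6\,C_1$. Since $\ell(s)\ge H_0$ on each $\mathcal A_i$, (3.5) shows that $Q\ge0$ on a subspace of codimension at most $m$. Hence the index is at most $m$. □

### 3.3 PULL-IN DISTANCE

Let $\partial\Omega$ be smooth. A *profile* is a Hölder continuous function $f\not\equiv0$ on $\overline\Omega$ with $0\le f\le1$. We recall the following facts from [9].

The supremum $\lambda^*(f)$ of all $\lambda>0$ for which (1.1) with $u=\lambda f$ is solvable is finite, and is called the *pull-in voltage*. For $0<\lambda<\lambda^*(f)$ there is a solution $y_\lambda\le0$ of smallest deflection, and it is stable. Conversely, any strictly stable solution is the one of smallest deflection. The *pull-in distance* of $f$ is $\sup_{\lambda<\lambda^*(f)}\|y_\lambda\|_{L^\infty}$.

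**Corollary 3.4.** *Let $\partial\Omega$ be smooth and $1\le n\le7$. For small $\varepsilon$, the infimum of $\lambda^*(f)$ over all profiles with pull-in distance at least $1-\varepsilon$ is bounded above and below by constant multiples of*

$$\varepsilon^{-2\kappa}\quad(n=1),\qquad\varepsilon^{-2\kappa}|\log\varepsilon|^{-2}\quad(n=2),\qquad\varepsilon^{-(14+4\sqrt6-3n)/(n-1)}\quad(3\le n\le7).$$

*Proof.* These are the values of $\mathcal R(\varepsilon)$ for $p=\infty$ and $m=0$. If the pull-in distance is at least $1-\varepsilon$, then some $y_\lambda$ has gap at most $2\varepsilon$. Theorem 3.1 gives $\lambda^*(f)\ge c\mathcal R(2\varepsilon)\ge c\mathcal R(\varepsilon)$.

Conversely, let $(u,y)$ be the pair (3.6) chosen in Theorem 3.3, and put $f:=u/\|u\|_{L^\infty}$. Since $y$ is strictly stable, the implicit function theorem gives $\lambda^*(f)>\|u\|_{L^\infty}$, and $y$ is the solution of smallest deflection. The pull-in distance of $f$ is thus at least $1-\varepsilon$.

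It remains to show that $\lambda^*(f)\le C\|u\|_{L^\infty}$. Suppose that the control $\lambda u$ has a stable nonpositive state. Then $2\lambda\int u\phi^2\le\int|\nabla\phi|^2$ for $\phi=\min\{z-1,1\}$. For small $\varepsilon$ we have $z>2$ on the support of $\rho$. Testing $-\Delta z=F\rho$ with functions of $z$ then shows that

$$\int_{\{z<2\}}g(z)|\nabla z|^2=F\int_1^2g(t)\,dt\qquad\text{for every }g\in C([1,2]).$$

Hence $\int|\nabla\phi|^2=F$ and, by (3.6), $\int u\phi^2\ge cF$. It follows that $\lambda\le C$. □

In the plane, the best pull-in distance among profiles with pull-in voltage at most $\Lambda$ therefore falls short of $1$ by an amount of order $(\sqrt\Lambda\log\Lambda)^{-1/\kappa}$ as $\Lambda\to\infty$.

## 4 STABILITY CONSTRAINTS

Let $n\le3$, $\mathcal Y:=H^2(\Omega)\cap H^1_0(\Omega)$, $y_d\in L^2(\Omega)$ and $\alpha>0$. We now replace the constraints of [2] by stability and consider

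$$\begin{cases}\displaystyle\min_{y\in\mathcal Y,\ u\in L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\[4pt] y\text{ is a stable state with control }u.\end{cases}\tag{$\mathcal P_{st}$}$$

No bound on $u$ and no safety margin for $y$ are prescribed.

**Theorem 4.1.** *Problem $(\mathcal P_{st})$ has a minimizer.*

*Proof.* The pair $(0,0)$ is feasible, and the controls of a minimizing sequence are bounded in $L^2(\Omega)$. By Theorem 3.1 with $p=2$ and $m=0$, the gaps are bounded away from zero. The states are therefore bounded in $\mathcal Y$. Along a subsequence, the controls converge weakly in $L^2(\Omega)$, and the states converge weakly in $\mathcal Y$ and uniformly. Both (1.1) and the inequalities $Q(\phi)\ge0$ pass to the limit, and the functional is weakly lower semicontinuous. □

The concavity in (2.2) provides a constraint qualification. The optimality system therefore needs no nondegeneracy assumption on the linearized equation, and the multiplier is a scalar instead of a measure.

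**Theorem 4.2.** *Let $(u^*,y^*)$ be a local minimizer of $(\mathcal P_{st})$, and put $\mathcal L:=-\Delta-2u^*(1+y^*)^{-3}$. Let $\mu^*\ge0$ be the first Dirichlet eigenvalue of $\mathcal L$, with $L^2$-normalized eigenfunction $\phi^*$. Then there exist $\nu\ge0$ and $p^*\in\mathcal Y$ such that*

$$\begin{cases}\mathcal Lp^*=-(y^*-y_d)+\dfrac{6\nu u^*(\phi^*)^2}{(1+y^*)^4},\\[8pt] \alpha u^*+\dfrac{p^*}{(1+y^*)^2}+\dfrac{2\nu(\phi^*)^2}{(1+y^*)^3}=0,\\[8pt] \nu\mu^*=0.\end{cases}$$

*Proof.* Since $n\le3$, potentials in $L^2(\Omega)$ are infinitesimally bounded with respect to $-\Delta$. Hence $\mathcal L$ is self-adjoint with domain $\mathcal Y$, and the first eigenvalue, being simple, depends smoothly on the potential [15].

We eliminate $u=(1+y)^2\Delta y$. The map $y\mapsto w$ is a smooth change of variables onto $\mathcal Y$, and the only remaining constraint is that the first eigenvalue $\mu(w)$ be nonnegative. By (2.2), $\mu$ is concave in $w$, and $\mu(0)>0$. If $\mu(w^*)=0$, it follows that $\mu'(w^*)(-w^*)\ge\mu(0)>0$. The Karush–Kuhn–Tucker conditions therefore hold with some $\nu\ge0$ satisfying $\nu\mu^*=0$.

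A variation $h\in\mathcal Y$ of the state induces the variation $v=-(1+y^*)^2\mathcal Lh$ of the control. Stationarity thus reads

$$\int(y^*-y_d)h+\alpha u^*v+\nu\Big(\frac{2v}{(1+y^*)^3}-\frac{6u^*h}{(1+y^*)^4}\Big)(\phi^*)^2=0.$$

Define $p^*\in L^2(\Omega)$ by the second equation of the system. The last identity then says that $\int p^*\mathcal Lh$ equals the integral of $h$ against the right-hand side of the first equation, for all $h\in\mathcal Y$. This right-hand side lies in $L^2(\Omega)$. By self-adjointness, $p^*\in\mathcal Y$ and the first equation holds. □

## 5 EXAMPLE

Although stable states can have an arbitrarily small gap, they cannot have an arbitrary shape.

**Lemma 5.1.** *If a state $y_d$ is the $L^2(\Omega)$-limit of stable states, then it is stable.*

*Proof.* Let $w_j$ and $w_d$ be the corresponding logarithmic variables. Along a subsequence, $w_j\to w_d$ almost everywhere. By Lemma 2.1, $\nabla w_j$ is bounded in $L^2_{\rm loc}(\Omega)$. The Poincaré inequality then shows that $w_j\rightharpoonup w_d$ in $H^1_{\rm loc}(\Omega)$. For fixed $\phi\in C_c^\infty(\Omega)$, the expression (2.2) is concave and continuous in $w$, and hence weakly upper semicontinuous. □

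Let $\Omega=(0,1)^2$ and $y_d=-a\sin^2(\pi x_1)\sin^2(\pi x_2)$ with $0<a<1$. For $a=0.99$, this is the target of [2, Section 4], once the sign and the second variable in the printed formula are corrected. Testing (2.2) with $y_d$ itself gives

$$Q(y_d)=\int\Big(3-\frac2{(1+y_d)^2}\Big)|\nabla y_d|^2.$$

The mean of $y_d$ with respect to the weight $|\nabla y_d|^2$ is

$$-a\cdot\frac{\frac1{16}\cdot\frac5{16}}{\frac18\cdot\frac38}=-\frac{5a}{12}.$$

By Jensen's inequality, $Q(y_d)<0$ whenever $a>\frac{12}5\big(1-\sqrt{2/3}\big)\approx0.4404$.

By Lemma 5.1, the target with $a=0.99$ has a positive $L^2$ distance from the set of all stable states, however large their controls may be. On the other hand, it is feasible for the state constraint $-y\le0.99$ used in [2]. The global minimizers of that state-constrained problem therefore converge to $y_d$ in $L^2(\Omega)$ as $\alpha\to0$, and so they are unstable for all sufficiently small $\alpha$.

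## 6 CONCLUSION

In dimension at most three, stability and an $L^2$ control cost together keep the membrane away from the ground plate, so that no further constraint is needed. Any positive gap can be undercut by a stable state, at the cost given by (1.2). The states that attain this order are those for which $(1+y)^{-\kappa}-1$ is a multiple of a regularized Green function. In the plane, tolerating a fixed number of unstable modes improves only the logarithmic factor. Consequently, planar states that approach the plate with controls bounded in $L^2$ must have an index tending to infinity. The optimal constants, and the effect of a positive index in dimensions $n\ge3$, remain open.
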